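\documentclass[preprint,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Sg}{\varSigma}
\newcommand{\As}{A_\star}
\newcommand{\Ss}{\varSigma_\star}
\newcommand{\Bs}{B_\star}
\newcommand{\ths}{\theta_\star}
\newcommand{\hA}{\hat A}
\newcommand{\hS}{\hat\varSigma}
\newcommand{\hth}{\hat\theta}
\newcommand{\boldtitle}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\begin{frontmatter}
\title{Sample Complexity of Joint Dynamics and Covariance Identification via a Single Gaussian Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we revisit the theorem of Hu and Li on identifying the dynamical matrix $A$ and the noise covariance $\Sg$ of a stable linear system with the maximum likelihood estimator (MLE) or the score-matching estimator (SME). The theorem is false as printed: both estimators can be inconsistent under its hypotheses. We add one hypothesis, smoothness of the loss, which the original proof also assumes in its appendix. We then give a short, self-contained proof that both errors are at most $C\sqrt{\log(1/\delta)/N}$, where $C$ depends only on the instance. The proof integrates an exponential supermartingale over the parameters and applies Jensen's inequality around the estimator. It needs no convexity, ellipticity or burn-in time. A second example shows that $C$ cannot be uniform in the dimension, even after allowing for the dimension factors in the original bounds.
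\end{abstract}

\begin{keyword}
system identification \sep noise covariance \sep maximum likelihood \sep score matching \sep sample complexity
\end{keyword}
\end{frontmatter}

\section{Introduction}

Finite-time guarantees for learning a linear system from one trajectory are well developed for ordinary least squares (OLS) \cite{simchowitz,sarkar}, whose error has a closed form. Recently, Hu and Li \cite{huli} proposed to exploit a known noise shape by fitting the dynamics and the noise covariance together, using either the MLE or the SME of \cite{hyvarinen}. Their main theorem \cite[Section 3.6]{huli} asserts that, given $N$ transitions in dimension $d$, both estimators satisfy
\begin{equation}\label{eq:claim}
\norm{\hA-\As}\lesssim\sqrt{\frac{d\log(d/\delta)}{N}},\qquad
\norm{\hS-\Ss}\lesssim\sqrt{\frac{d\log(dN/\delta)\log(1/\delta)}{N}}
\end{equation}
with probability at least $1-\delta$, up to instance-specific constants.

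These estimators, however, minimize non-convex losses. The proof in \cite[Appendix B]{huli} writes them as reweighted OLS estimators, imports self-normalized and covariance bounds from \cite{sarkar}, and runs a second argument for $\Sg$. Along the way it assumes smoothness, strong convexity and bounded weights, which do not follow from the hypotheses of the theorem. It also moves data-dependent weights outside the norm of a martingale sum, which is not valid in general.

Other work avoids closed forms. Ziemann \cite{ziemann} gives a short Hellinger argument for the Gaussian MLE with known covariance, and Shekhtman et al.\ \cite{shekhtman} localize Hellinger bounds for multi-trajectory data. Petreczky et al.\ \cite{petreczky} treat general losses with bounded data, at the rate $N^{-1/4}$ up to logarithms. Closest in spirit are the exponential bounds of Ibragimov and Has'minskii \cite{ih} and of Golubev and Spokoiny \cite{gs}. The latter pass from a fixed parameter to the estimator through local entropy and moment conditions on increments of the loss. This leaves the following question:

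\begin{center}
\textit{When does \eqref{eq:claim} hold, and can one elementary argument\\ cover both matrices and both estimators?}
\end{center}

\boldtitle{Contributions.} Our answer has two parts.
\begin{enumerate}
\item We prove \eqref{eq:claim}, with fewer logarithms, keeping only the smoothness condition among the additional assumptions of \cite[Appendix B]{huli} (Theorem~\ref{thm:main}). Exponential moments are needed at one parameter value at a time. No net, chaining, matrix concentration or mixing estimate is used.
\item We show that the literal statement cannot be proved. Without an additional hypothesis, both estimators can be inconsistent (Proposition~\ref{prop:spikes}). Even for Gaussian noise, the constant in \eqref{eq:claim} cannot be uniform over the admissible instances (Proposition~\ref{prop:dim}). Our constant depends on the instance, and through it on $d$.
\end{enumerate}

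The techniques have well-known origins. Integrating exponential moments against a weight concentrated near the truth is PAC-Bayesian localization \cite{catoni,zhang,ac}; see also the discrete version in \cite[Theorem 2.1]{gs}. Using smoothness to pass from a randomized estimator to its center is familiar too \cite{banerjee}. Our excitation step is a counting form of the small-ball argument in \cite{simchowitz}. What we add is their combination for this problem, a growth lemma common to both losses, and the counterexamples.

Section~\ref{sec:setting} fixes the model and Section~\ref{sec:main} states the guarantee. Section~\ref{sec:counter} contains the counterexamples. The full proof of the guarantee is in \ref{app:proof}.

\section{Problem Formulation and Preliminaries}\label{sec:setting}

\subsection{Problem Formulation}

\boldtitle{System Setting.} The state $x_i\in\R^d$ evolves as
\[
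x_{i+1}=\As x_i+\Ss^{1/2}w_i,\qquad i\ge0,
\]
where $\Ss\succ0$ and the $w_i$ are i.i.d.\ with a known density $\phi$.

\begin{assumption}[Base density]\label{as:phi}
The density $\phi$ is positive and $C^2$, with mean zero and covariance $I$. It is sub-Gaussian: $\E e^{v^\top w}\le e^{\sigma^2\norm v^2/2}$ for all $v\in\R^d$.
\end{assumption}

\begin{assumption}[Stable trajectory]\label{as:traj}
The spectral radius of $\As$ is less than one, $x_0$ is fixed, and the data are $(x_i,x_{i+1})$ for $1\le i\le N$.
\end{assumption}

\begin{assumption}[Bounded hypothesis space]\label{as:Theta}
The set $\varTheta$ of candidates $(A,\Sg)$, with $\Sg\succ0$, is bounded and contains $(\As,\Ss)$. Moreover, $\norm{\Sg^{-1/2}}\le C_\Sg$ on $\varTheta$.
\end{assumption}

These conditions are taken from Assumptions 1--6 of \cite{huli}. That paper also lists a bound $\norm{x_i}\le C_x$ as a consequence of stability. No such bound holds almost surely when $\phi>0$, so we discard it.

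\subsection{Preliminaries}

\boldtitle{The Two Losses.} A candidate $(A,\Sg)$ has transition density $f(x'|x)=\det B\,\phi(u)$, where $B=\Sg^{-1/2}$ and $u=B(x'-Ax)$. Put
\[
g=\nabla\log\phi,\qquad H=\nabla^2\log\phi,\qquad Q=gg^\top+2H.
\]
The MLE and the SME minimize over $\varTheta$ the sum over the data of, respectively,
\begin{align*}
\ell_{\rm mle}&=-\log f=-\log\phi(u)-\log\det B,\\
\ell_{\rm sme}&=\norm{\nabla_{x'}\log f}^2+2\Delta_{x'}\log f=\tr\bigl(B^2Q(u)\bigr).
\end{align*}

\section{Joint Identification}\label{sec:main}

\subsection{The Smoothness Condition}

\begin{assumption}[Smooth loss]\label{as:smooth}
For the MLE, $H(u)\succeq-LI$ for some $L$ and all $u$. For the SME, the entries of $Q$ have Lipschitz gradients.
\end{assumption}

The assumption of well-conditioned losses in \cite[Appendix B]{huli} requires, among other things, that the loss be $L$-smooth in $u$ for every candidate $\Sg$. This clause alone implies Assumption~\ref{as:smooth}. For the MLE, it gives $\norm{H}\le L$. For the SME, $\varTheta$ has an interior point in \cite{huli}, so the matrices $B^2$ span all symmetric matrices. The MLE condition holds for every density with an independent nondegenerate Gaussian summand, including multimodal ones.

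\subsection{Single-trajectory Sample Complexity}

\begin{theorem}[Sample complexity]\label{thm:main}
Fix either loss and let Assumptions \ref{as:phi}--\ref{as:smooth} hold. Let $(\hA,\hS)\in\varTheta$ be any measurable estimator whose empirical loss is at most that of $(\As,\Ss)$, such as the corresponding MLE or SME. There are $c,C>0$, depending only on the instance $(\phi,\As,\Ss,x_0,\varTheta)$, such that for every $N\ge1$,
\begin{equation}\label{eq:main}
\E\exp\Bigl(cN\bigl(\norm{\hA-\As}_F^2+\norm{\hS-\Ss}_F^2\bigr)\Bigr)\le C.
\end{equation}
Consequently, for an instance-specific $C'$ and every $\delta\in(0,\frac12]$, with probability at least $1-\delta$,
\[
\norm{\hA-\As}_F+\norm{\hS-\Ss}_F\le C'\sqrt{\frac{\log(1/\delta)}{N}}.
\]
In particular, both bounds in \eqref{eq:claim} hold.
\end{theorem}

\begin{proof}[Proof sketch]
Let $S(\theta)$ be the total loss of a parameter $\theta$ minus that of the truth $\ths$. On a typical event, a supermartingale bounds the mean of $e^{-\lambda S(\theta)}$ by $e^{-2aN\norm{\theta-\ths}_F^2}$. Hence
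\[
Z=\int \exp\bigl(-\lambda S(\theta)+aN\norm{\theta-\ths}_F^2\bigr)\,d\theta
\]
has mean $O(N^{-q/2})$ on that event, where $q$ is the number of parameters. On the other hand, Jensen's inequality on a ball of radius of order $N^{-1/2}$ around the estimator gives $Z\gtrsim N^{-q/2}e^{aN\norm{\hth-\ths}_F^2}$. The powers of $N$ cancel. All details are in \ref{app:proof}.
\end{proof}

\section{Counterexamples}\label{sec:counter}

We now explain the two respects in which Theorem~\ref{thm:main} departs from the printed statement.

\boldtitle{Necessity of an Additional Hypothesis.} Tall, narrow spikes are a classical way to mislead maximum likelihood (see \cite{lecam}). The following construction misleads score matching as well.

\begin{proposition}\label{prop:spikes}
There is a scalar instance satisfying Assumptions \ref{as:phi}--\ref{as:Theta}, with $\phi\in C^\infty$ and with $\varTheta$ a compact rectangle containing the truth in its interior, such that $\P(\hS<\Ss/4)\to1$ along a sequence $N_k\to\infty$, for both the MLE and the SME.
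\end{proposition}

\begin{proof}
Take a smooth $\beta:\R\to[0,1]$ supported in $[-1,1]$, with $\beta(0)=1$ and $\beta''(0)<0$. For heights $h_k\ge1$ to be chosen, let $s_k=e^{-h_k}$ and
\[
p(y)\propto\exp\Bigl(-\frac{y^2}{2}+\sum_{k\ge1}h_k\,\beta\Bigl(\frac{|y|-3k}{s_k}\Bigr)\Bigr).
\]
The $k$th pair of spikes adds unnormalized mass at most $4e^{-(3k-1)^2/2}$. Thus, uniformly in the heights, the normalizing constant is bounded above and below, and $\P(|y|>t)=e^{-t^2/2+O(t)}$ for $t\ge1$. In particular, $p$ is symmetric and sub-Gaussian.

Let $\Ss$ be the variance of $p$, and let $\phi$ be $p$ rescaled to unit variance. Take $\As=x_0=0$, so that $x_{i+1}=y_i$ are i.i.d.\ with density $p$. With $b=\sqrt{\Ss/\Sg}$, the model density is $b\,p(u)$, where $u=b(x'-Ax)$. Define $\varTheta$ by $|A|\le\frac14$ and $\frac12\le b\le4$, and put $N_k=\lceil e^{k^2/2}\rceil$.

The spikes of index at least $k$ vanish for $|u|\le3k-s_k$. On this range, $p$ and the absolute values of both losses are therefore bounded by some $K_k\ge1$ determined by $k,h_1,\dots,h_{k-1}$. At $|u|=3k$, the losses are
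\[
\tfrac92k^2-h_k+O(1)\qquad\text{and}\qquad b^2\bigl(9k^2-2+2h_ks_k^{-2}\beta''(0)\bigr).
\]
Choose $h_k$ inductively so that both are below $-2N_kK_k$ for all $b\in[\frac12,4]$, and so that $4N_k^2K_ks_k\le1/k$.

Let $m=\max_{1\le i\le N_k}|y_i|$. By the tail estimate, $0.9k\le m\le1.1k$ and $|y_0|\le1.1k$ with probability tending to one. Outside a further event of probability at most $4N_k^2K_ks_k$, the numbers $|y_1|,\dots,|y_{N_k}|$ differ pairwise by more than $s_k$. Suppose all this holds and $k\ge4$.

Any candidate with $b\le2$ has all residuals $|u|\le2.75k\le3k-s_k$, so its total loss is at least $-N_kK_k$. The candidate $A=0$, $b=3k/m\in[2,4]$ has one residual with $|u|=3k$, and all its other residuals satisfy $|u|\le3k-s_k$. Its total loss is below $-N_kK_k$. Hence every minimizer has $b>2$.
\end{proof}

\boldtitle{Dependence on the Dimension.} The constants in \cite{huli} are described as both instance-specific and independent of $d$. However, the proof there hides the factor $C_x^2C_\Sg^2$, which would be at least $d$ because $\E\norm{x_i}^2\ge\tr\Ss\ge d/C_\Sg^2$. In fact, no constant depending only on the numerical bounds in the assumptions can work.

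\begin{proposition}\label{prop:dim}
Let $\phi$ be standard Gaussian, $\As=0$, $\Ss=I$ and $x_0=0$. For all large $d$, and all $N$ large enough given $d$, there is a compact product set $\varTheta\subset\{\norm A\le1,\ \norm{\Sg-I}\le\frac12\}$ with the truth in its interior, for which either estimator satisfies $\norm{\hA-\As}\ge d/(2\sqrt N)$ with probability at least $3/4$.
\end{proposition}

\begin{proof}
Allow $\norm{\Sg-I}\le N^{-2}$, and allow $A$ in
\[
\{\norm A\le N^{-2}\}\cup\{\norm A\le1,\ A_{11}\ge d/(2\sqrt N)\}.
\]
Fix $d$ and let $N\to\infty$. For candidates with $A$ in the first piece, the total loss differs from that of the truth by $O_{\P}(1/N)$, uniformly. At $\Sg=I$, the excess total loss is a fixed positive multiple of
\[
\sum_i\bigl(\norm{w_i-Aw_{i-1}}^2-\norm{w_i}^2\bigr).
\]
By the central limit theorem for $1$-dependent sequences, $X_N=N^{-1/2}\sum_iw_iw_{i-1}^\top$ converges in law to a matrix $X$ of independent standard Gaussians. Let $U_N$ be $X_N$ with its $(1,1)$ entry replaced by $d/2$. Then $A=U_N/\sqrt N$ lies in the second piece with probability tending to one. Since $N^{-1}\sum_iw_{i-1}w_{i-1}^\top\to I$, the displayed sum at this $A$ converges in law to $(d/2-X_{11})^2-\norm X_F^2$. This limit is negative with probability tending to one as $d\to\infty$. So, for large $d$ and then large $N$, every minimizer lies in the second piece with probability at least $3/4$.
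\end{proof}

At $\delta=\frac12$, the constant in \eqref{eq:claim} must therefore be at least $\frac12\sqrt{d/\log(2d)}$ on these instances, although their noise, stability, smoothness and norm bounds do not depend on $d$.

\section{Conclusion}

The joint identification guarantee of \cite{huli} fails as printed, but holds with instance-specific constants once the loss is smooth. One Gaussian integral then gives sub-Gaussian errors for both matrices and both estimators at every sample size. The hypothesis space in Proposition~\ref{prop:dim} is non-convex and varies with $N$. We have not determined which further restrictions on $\phi$ and $\varTheta$ would give dimension-free constants.

\appendix

\boldtitle{Notations.} We write $\norm\cdot$ for the Euclidean or operator norm and $\norm\cdot_F$ for the Frobenius norm. The positive constants $c,C$ depend only on the instance and may change from line to line. We put $y_i=\Ss^{1/2}w_i$, and $y$ denotes a generic copy. The state $x_i$ is measurable with respect to $\mathcal F_i=\sigma(y_0,\dots,y_{i-1})$, and $y_i$ is independent of $\mathcal F_i$.

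\section{Sample Complexity Analysis}\label{app:proof}

We use coordinates in which the residual is linear:
\[
\theta=[\,B\ \ M\,],\qquad B=\Sg^{-1/2},\qquad M=B(\As-A),\qquad z_i=\begin{bmatrix}y_i\\x_i\end{bmatrix}.
\]
Then $B(x_{i+1}-Ax_i)=\theta z_i$ and $\ths=[\,\Bs\ \ 0\,]$. Since $B$ is symmetric, $\theta$ ranges over a Euclidean space of dimension $q=d^2+d(d+1)/2$. By Assumption~\ref{as:Theta}, for large $b$ and small $\varepsilon>0$, the compact convex set
\[
\varOmega=\{b^{-1}I\preceq B\preceq bI,\ \norm M_F\le b\}
\]
contains the Frobenius ball of radius $\varepsilon$ around every candidate.

Write $\ell(\theta,z)$ for the chosen loss, with $u=\theta z$. For $\theta,\theta+\eta\in\varOmega$,
\begin{equation}\label{eq:taylor}
\ell(\theta+\eta,z)\le\ell(\theta,z)+\langle\nabla_\theta\ell(\theta,z),\eta\rangle+C(1+\norm z^2)\norm\eta_F^2.
\end{equation}
For the MLE, this is Taylor's formula with $H\succeq-LI$. For the SME, Assumption~\ref{as:smooth} gives $\norm{\nabla Q(u)}\le C(1+\norm u)$ and $\norm{Q(u)}\le C(1+\norm u^2)$. By the product rule, $\nabla_\theta\ell$ is then $C(1+\norm z^2)$-Lipschitz in $\theta$, which gives \eqref{eq:taylor}. The same rule shows, for the SME, that
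\begin{equation}\label{eq:mixed}
\norm{\nabla_y\ell(\theta,z)-\nabla_y\ell(\ths,z)}\le C(1+\norm z)\norm{\theta-\ths}_F.
\end{equation}

Each loss comes with a divergence. For $\zeta=(B,m)$ with $B\succ0$ and $m\in\R^d$, let $p_\zeta(y)=\det B\,\phi(By+m)$. The density $p_\star$ of $y$ corresponds to $\zeta_\star=(\Bs,0)$. Put $h_\zeta=\log(p_\zeta/p_\star)$ and
\[
J(\zeta)=\E\bigl(e^{h_\zeta(y)/2}-1\bigr)^2\quad\text{(MLE)},\qquad
J(\zeta)=\tfrac12\E\norm{\nabla h_\zeta(y)}^2\quad\text{(SME)}.
\]

\begin{lemma}[One transition]\label{lem:step}
There is $\lambda_0>0$ such that the following holds. Fix $x\in\R^d$, $\theta\in\varOmega$ and $0<\lambda\le\lambda_0$. Let $r=\norm{\theta-\ths}_F$ and $D(y)=\ell(\theta,(y,x))-\ell(\ths,(y,x))$. Then
\[
\E e^{-\lambda D(y)}\le\exp\bigl(-\lambda J(B,Mx)+C\lambda^2r^2(1+\norm x^2)\bigr).
\]
\end{lemma}

\begin{proof}
Abbreviate $h=h_{(B,Mx)}$ and $J=J(B,Mx)$. For the MLE, $D=-h$ and $\E e^{h/2}=1-J/2$. For $\lambda\le\frac12$, Jensen's inequality gives $\E e^{\lambda h}\le(1-J/2)^{2\lambda}\le e^{-\lambda J}$.

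For the SME, $D=\norm{\nabla h}^2+2\operatorname{div}(p_\star\nabla h)/p_\star$. As in \cite{hyvarinen}, we integrate by parts. For smooth compactly supported $\chi$,
\[
\E[\chi^2D]=\E[\chi^2\norm{\nabla h}^2]-4\E[\chi\nabla\chi^\top\nabla h]
\ge\tfrac12\E[\chi^2\norm{\nabla h}^2]-8\E\norm{\nabla\chi}^2.
\]
Take $\chi=\chi_0(\cdot/n)$ with $\chi_0(0)=1$, and let $n\to\infty$. Since $D$ has at most quadratic growth, dominated convergence and Fatou's lemma give $\E D\ge J$.

By \eqref{eq:mixed}, $|D(y)-D(0)|\le Cr\bigl((1+\norm x)\norm y+\norm y^2\bigr)$. Let $y'$ be an independent copy of $y$. Jensen's inequality, symmetry and the convexity of $\cosh$ yield
\begin{align*}
\E e^{-\lambda(D-\E D)}&\le\E\cosh\bigl(\lambda(D(y)-D(y'))\bigr)\\
&\le\tfrac12\E\cosh\bigl(C\lambda r(1+\norm x)\norm y\bigr)+\tfrac12\E\cosh\bigl(C\lambda r\norm y^2\bigr).
\end{align*}
Since $r$ is bounded, \eqref{eq:subg} bounds this by $e^{C\lambda^2r^2(1+\norm x^2)}$ for small $\lambda$.
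\end{proof}

\begin{lemma}[Quadratic growth]\label{lem:growth}
On each compact subset of $\{B\succ0\}\times\R^d$, we have $J(\zeta)\ge c\norm{\zeta-\zeta_\star}_F^2$ for some $c>0$.
\end{lemma}

\begin{proof}
We use one observation twice. If $T$ is invertible and $\phi(Tw+m)/\phi(w)$ is constant, then $Tw+m$ and $w$ have the same law, because proportional probability densities are equal. Comparing means and covariances gives
\begin{equation}\label{eq:rigid}
m=0,\qquad TT^\top=I.
\end{equation}

Suppose $J(\zeta_n)/\norm{\zeta_n-\zeta_\star}_F^2\to0$. Passing to a subsequence, assume that $\zeta_n\to\zeta=(B,m)$ and that $(\zeta_n-\zeta_\star)/\norm{\zeta_n-\zeta_\star}_F\to(V,v)\ne0$.

By Fatou's lemma $J(\zeta)=0$, so $h_\zeta$ is constant. Applying \eqref{eq:rigid} with $T=B\Bs^{-1}$ gives $m=0$ and $B^2=\Bs^2$. Hence $\zeta=\zeta_\star$.

Both $h_\zeta(y)$ and $\nabla h_\zeta(y)$ are $C^1$ in $\zeta$ and vanish at $\zeta_\star$. Their derivatives there in the direction $(V,v)$ are $\dot h(y)$ and $\nabla\dot h(y)$, where
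\[
\dot h(y)=\tr(\Bs^{-1}V)+g(\Bs y)^\top(Vy+v).
\]
Fatou's lemma now gives $\E\dot h^2=0$ for the MLE and $\E\norm{\nabla\dot h}^2=0$ for the SME. In both cases $g(w)^\top(Rw+v)$ is constant, where $R=V\Bs^{-1}$.

Thus $\log\phi$ changes at a constant rate along the flow $\dot w=Rw+v$. So \eqref{eq:rigid} applies to each of its affine maps $w\mapsto e^{tR}w+\int_0^te^{sR}v\,ds$. Differentiating at $t=0$ gives $v=0$ and $R+R^\top=0$. Then $0=\tr(V(R+R^\top))=2\tr(V\Bs^{-1}V)$, so $V=0$, a contradiction.
\end{proof}

Let $U_j$ be the closed ball of radius $1/(2\sqrt d)$ around the $j$th coordinate vector $e_j$.

\begin{lemma}[Typical trajectory]\label{lem:typical}
There are $K,\kappa>0$ such that, for every $N\ge1$, the event $G$ on which
\[
\sum_{i=0}^N(1+\norm{z_i}^2)\le KN\quad\text{and}\quad
\#\{1\le i\le N:x_i\in U_j\}\ge\kappa N\ \text{ for all } j
\]
satisfies $\P(G^c)\le(d+1)e^{-\kappa N}$.
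\end{lemma}

\begin{proof}
Since $\sum_k\norm{\As^k}<\infty$, Young's convolution inequality gives $\sum_{i=0}^N\norm{x_i}^2\le C(\norm{x_0}^2+\sum_{i=0}^N\norm{y_i}^2)$. For large $t$, Markov's inequality and \eqref{eq:subg} give
\[
\P\Bigl(\sum_{i=0}^N\norm{y_i}^2>tN\Bigr)\le e^{-ctN}\bigl(\E e^{c\norm y^2}\bigr)^{N+1}\le e^{-N}.
\]
So for large $K$ the first condition fails with probability at most $e^{-N}$. When it holds, the indicators $I_i'=\mathbf 1\{\norm{x_{i-1}}^2\le2K\}$ satisfy $\sum_{i=1}^NI_i'\ge N/2$.

Fix $j$ and let $I_i=\mathbf 1\{x_i\in U_j\}$. Since $\phi$ is positive and continuous, $\E[I_i|\mathcal F_{i-1}]\ge\gamma I_i'$ for some $\gamma\in(0,1]$ independent of $i$ and $j$. Hence $\E[e^{-I_i}|\mathcal F_{i-1}]\le e^{-\gamma I_i'/2}$, and so $\E\exp\sum_{i=1}^N(\gamma I_i'/2-I_i)\le1$. By Markov's inequality, the event that $\sum_iI_i'\ge N/2$ and $\sum_iI_i<\gamma N/8$ has probability at most $e^{-\gamma N/8}$. Take $\kappa=\gamma/8$ and sum over $j$.
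\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S(\theta)=\sum_{i=1}^N(\ell(\theta,z_i)-\ell(\ths,z_i))$, so that $S(\hth)\le0$.

\emph{A fixed parameter.} Fix $\theta\in\varOmega$ and put $r=\norm{\theta-\ths}_F$. Applying Lemma~\ref{lem:step} conditionally on $\mathcal F_N,\dots,\mathcal F_1$ in turn gives
\[
\E\exp\Bigl(-\lambda S(\theta)+\lambda\sum_{i=1}^NJ(B,Mx_i)-C\lambda^2r^2\sum_{i=1}^N(1+\norm{x_i}^2)\Bigr)\le1.
\]
Some $j$ has $\norm{Me_j}\ge\norm M_F/\sqrt d$, and then $\norm{Mx}\ge\norm M_F/(2\sqrt d)$ for all $x\in U_j$. By Lemma~\ref{lem:growth}, $J(B,Mx)\ge cr^2$ on $U_j$, and $J\ge0$ everywhere. On $G$, the exponent above is therefore at least $-\lambda S(\theta)+(c\kappa\lambda-CK\lambda^2)Nr^2$. Fix $\lambda$ small enough that this coefficient is positive. Then there is $a>0$, which we take to be at most $\kappa/\operatorname{diam}(\varOmega)^2$, such that
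\[
\E\bigl[\mathbf 1_Ge^{-\lambda S(\theta)}\bigr]\le e^{-2aN\norm{\theta-\ths}_F^2}\qquad\text{for all }\theta\in\varOmega.
\]

\emph{The integral from above.} Define
\[
Z=\int_\varOmega\exp\bigl(-\lambda S(\theta)+aN\norm{\theta-\ths}_F^2\bigr)\,d\theta.
\]
By Tonelli's theorem,
\begin{equation}\label{eq:upper}
\E[\mathbf 1_GZ]\le\int_{\R^q}e^{-aN\norm{\theta-\ths}_F^2}\,d\theta=\Bigl(\frac{\pi}{aN}\Bigr)^{q/2}.
\end{equation}

\emph{The integral from below.} Fix a trajectory in $G$. Let $\eta$ be uniform on the centered ball of radius $\varepsilon/\sqrt N$, so that $\hth+\eta\in\varOmega$. Since $\eta$ has mean zero, the linear term in \eqref{eq:taylor} averages out, and
\[
\E_\eta S(\hth+\eta)\le S(\hth)+CK\varepsilon^2\le C,\qquad
\E_\eta\norm{\hth+\eta-\ths}_F^2\ge\norm{\hth-\ths}_F^2.
\]
Restrict $Z$ to the points $\hth+\eta$, a ball of volume $cN^{-q/2}$. Jensen's inequality gives
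\begin{equation}\label{eq:lower}
Z\ge cN^{-q/2}\exp\bigl(aN\norm{\hth-\ths}_F^2\bigr)\qquad\text{on }G.
\end{equation}

\emph{Conclusion.} Use \eqref{eq:upper} and \eqref{eq:lower} on $G$, and use $a\norm{\hth-\ths}_F^2\le\kappa$ on $G^c$. By Lemma~\ref{lem:typical},
\[
\E\exp\bigl(aN\norm{\hth-\ths}_F^2\bigr)\le C+e^{\kappa N}\P(G^c)\le C+d+1.
\]
The map $\theta\mapsto(A,\Sg)=(\As-B^{-1}M,\,B^{-2})$ is Lipschitz on $\varOmega$, which proves \eqref{eq:main}. The tail bound follows from Markov's inequality.
\end{proof}

\section{Technical Tools}

\boldtitle{Sub-Gaussian Moments.} A scalar sub-Gaussian variable $\xi$ satisfies $\E\xi^{2k}\le C^kk!$ for all $k\ge1$ \cite[Proposition 2.5.2]{vershynin}. Applied to each coordinate, this gives $\E\norm y^{2k}\le C^kk!$. Expanding in power series and using $(2k)!\ge(k!)^2$, we obtain
\begin{equation}\label{eq:subg}
\E e^{c\norm y^2}<\infty,\qquad
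\E\cosh(t\norm y)\le e^{Ct^2},\qquad
\E\cosh(s\norm y^2)\le e^{Cs^2}
\end{equation}
for all $t\in\R$ and $|s|\le c$.

\end{document}
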